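# The Exact Minimax Risk and Recovery Threshold of Localized Sparse Principal Component Analysis in the Frequency Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis in the frequency domain has one observation per Fourier frequency, so it relies on continuity of the principal subspace to pool information. We determine exactly how much can be pooled in high dimensions. A stationary Gaussian series has spectral density $I+\lambda(\omega)\Pi(\omega)$. The rank-one projection $\Pi(\omega)$ is supported on $s$ unknown coordinates and moves by at most $\varepsilon$ between adjacent Fourier frequencies. When $s\to\infty$ with $s\varepsilon$ fixed, we give an explicit formula for the limit of the minimax reconstruction risk. A frequency contributes to what can be recovered if and only if
$$\lambda(\omega)^2>\frac{5\sqrt{10}}{12\pi}\,s\varepsilon .$$
A spectral procedure attains the limit to any prescribed accuracy, while leading eigenvectors of kernel-smoothed periodograms have a strictly larger threshold. The proof uses the sharp Lieb–Thirring inequality to identify the hardest paths of subspaces.

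## 1 Introduction

The principal component analysis (PCA) of Brillinger (2001) compresses a stationary multivariate series by projecting it, at each frequency, onto a leading eigenspace of its spectral density matrix. Sparse versions were studied by Lu et al. (2016) and by Namdari, Manatunga, Ferrarelli and Krafty (2024). In the latter formulation the subspace involves $s$ of the $p$ coordinates, is of interest only on certain bands, and moves by at most $\varepsilon$ from one Fourier frequency to the next. Those authors give consistency results, and they retain the frequencies whose power exceeds a tuning threshold.

This formulation raises a question. What is the continuity constraint worth, and does it determine an intrinsic level of power below which a frequency should be discarded? For $N$ independent vectors in dimension $s$ with covariance $I+\lambda uu^\dagger$, the corresponding answer is known. PCA is informative exactly when $\lambda^2>s/N$ (Baik, Ben Arous and Péché, 2005; Paul, 2007), and for an isotropic prior its accuracy is optimal (Miolane, 2017). In the frequency domain there is no given $N$. Pooling more frequencies mixes different subspaces, and these may follow any path allowed by the constraint.

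The closest results concern subspaces that move in time. Bienstock et al. (2022) find the minimax rate under a bound on the drift per step, up to constant and logarithmic factors. Hu and Yao (2021) obtain rates for smoothly varying sparse eigenvectors. Rates of this kind do not locate a phase transition. Sharp thresholds are known for finitely many correlated spikes with a specified prior (Yang, Sen and Lu, 2026), a setting with no worst case over paths. Exact minimax constants under smoothness constraints go back to Pinsker (1980), for linear observations and vanishing risk.

This article computes the exact minimax risk in the regime where it does not vanish, for a one-dimensional principal subspace in white noise. The formula runs from a phase transition at one end to Pinsker's constant at the other. The main difficulty is that the accuracy available at one frequency depends nonlinearly on the accuracy at its neighbours, so an irregular path might be harder than every homogeneous one. We rule this out with a sharp eigenvalue inequality for Schrödinger operators.

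Section 2 formulates the problem and Section 3 describes the estimator. Section 4 states the main theorem, and Section 5 discusses its limitations. Proofs are in the Appendix.

**Notation.** The conjugate transpose of $M$ is $M^\dagger$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Complex Gaussian vectors are circular, and standard ones have identity covariance. For a function on $\mathbb R$ we write $\langle h\rangle=(2\pi)^{-1}\int h(\xi)\,d\xi$. The letter $C$ denotes a constant that may change between occurrences.

## 2 Localized Sparse Principal Components

### 2.1 Principal Components in Frequency Domain

We observe $X(1),\dots,X(n)\in\mathbb R^p$ from a centered stationary Gaussian series with spectral density
$$f(\omega)=\sum_h\mathbb E[X(h)X(0)^\dagger]e^{-2\pi i\omega h}=I_p+\lambda(\omega)\Pi(\omega),\qquad 0\le\omega\le\tfrac12 .$$
Here $\Pi(\omega)$ is a rank-one orthogonal projection, and $\lambda\ge0$ vanishes outside an interval $\Omega$. An estimator $\hat\Pi$ is a possibly randomized family of rank-one projections. Its loss is
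$$\mathcal E(\hat\Pi)=\int_\Omega\operatorname{tr}\{f(\Pi-\hat\Pi)\}\,d\omega=\int_\Omega\lambda\,(1-\operatorname{tr}\Pi\hat\Pi)\,d\omega .$$
This is the excess reconstruction error in Brillinger's criterion, counted over positive frequencies.

### 2.2 Sparsity and Continuity of Principal Subspaces

**Definition 1.** The class $\mathcal M(s,\varepsilon)$ consists of the paths $\Pi$ on $\Omega$ that are supported on one common set of $s$ coordinates and satisfy
$$\|\Pi(\omega)-\Pi(\omega')\|\le n\varepsilon\,|\omega-\omega'| .$$

Projections at adjacent Fourier frequencies $\omega_\ell=\ell/n$ are then within $\varepsilon$ of each other. We put $\tau=s\varepsilon$ and $L=\tau/\sqrt2$.

### 2.3 Optimization Problem

The risk will be expressed through the scalar problem
$$\phi(r)=\min\Big\{\Big\langle\frac{\rho^2}{1+r\rho}\Big\rangle:\ \rho\ge0,\ \langle\rho\rangle=1,\ \langle\xi^2\rho\rangle\le L^2\Big\},\qquad r>0. \tag{1}$$
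The function $\rho$ describes how the energy of the loading filter is spread over time lags, and $r$ is an effective signal-to-noise ratio. For $0<\beta<1$ define
$$P=\operatorname{artanh}\beta-\beta,\qquad N=\frac{\beta^3}{3}-(1-\beta^2)P,$$
$$Q(\beta)=\frac{3-\beta^2}{2}-\frac{\beta^3}{2P},\qquad R(\beta)=\frac1\pi\sqrt{\frac{P^3}{N}},\qquad C_\star=\frac{5\sqrt{10}}{12\pi}\approx0.4194 .$$

**Proposition 1.** *The function $R$ is an increasing bijection of $(0,1)$ onto $(0,\infty)$. If $r=\tau R(\beta)$, then $r\phi(r)=Q(\beta)$, and the minimum in (1) is attained by*
$$\rho(\xi)=\frac1r\Big[(1-\beta^2+r\kappa\xi^2)^{-1/2}-1\Big]_+,\qquad \kappa=\frac{P^2}{\pi^2r^3}. \tag{2}$$
*The equation*
$$\frac{\lambda^2Q(\beta)}{1+\lambda Q(\beta)}=\tau R(\beta) \tag{3}$$
*has exactly one solution $\beta\in(0,1)$ if $\lambda^2>C_\star\tau$, and none otherwise. Set $q_*(\lambda,\tau)=Q(\beta)$ in the first case and $q_*(\lambda,\tau)=0$ in the second. Then $q_*$ is continuous on $[0,\infty)\times(0,\infty)$.*

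## 3 Estimation Procedure

### 3.1 Local Eigenvalue Problems

Let $d_\ell=n^{-1/2}\sum_tX(t)e^{-2\pi i\omega_\ell t}$. For an integer $T$, a *window* is a run of $Ts$ consecutive Fourier frequencies. We rescale it to $[0,T]$, so that its frequencies become $x_\ell=\ell/s$. A *curve* is an $L$-Lipschitz map $g$ from $[0,T]$ to the unit sphere of some $\mathbb C^k$. We write $g_\ell=g(x_\ell)$.

Given a curve, a number $\lambda$ and vectors $y_\ell\in\mathbb C^s$, define for $M\in\mathbb C^{s\times k}$
$$\mathcal Q(M)=\frac{\lambda}{1+\lambda}\,\frac1s\sum_\ell|y_\ell^\dagger Mg_\ell|^2-\|M\|^2-\lambda\int_0^T\|Mg\|^2dx . \tag{4}$$
The first term is proportional to the periodogram power captured by the path $x\mapsto Mg(x)$. The term $\|M\|^2$ is a roughness penalty, as in the smoothed PCA of Silverman (1996).

### 3.2 Algorithm

The tuning parameters are $\delta,T,h,\alpha,\eta$, with $1/h$ an integer. They are chosen in this order in Section A.1.3 and do not depend on $n$, $p$ or $s$. Let $\Lambda\ge\max\lambda$.

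We use a finite family $\mathcal G$ of curves in a fixed $\mathbb C^k$ with the following property. For $s\ge k$, every curve in $\mathbb C^s$ is uniformly within $\eta$ of $Vg$ for some $g\in\mathcal G$ and some isometry $V\in\mathbb C^{s\times k}$. To obtain $\mathcal G$, interpolate by great circles between $k$ equally spaced points and apply the Arzelà–Ascoli theorem.

> **Algorithm 1.**
>
> 1. **Splitting.** Append two independent standard Gaussian vectors to each $d_\ell$ with $\omega_\ell\in\Omega$. Apply a $3\times3$ orthogonal matrix with first column $(\sqrt{1-2\delta},\sqrt\delta,\sqrt\delta)$ to obtain $y_\ell,y'_\ell,y''_\ell$.
> 2. **Supports.** Consider all sets of $s$ coordinates. In the *screened* version, consider only the $s$ coordinates $j$ with the largest $\sum_\ell|y''_{\ell j}|^2$.
> 3. **Candidates.** Cut $\Omega$ into windows, and each window into blocks $J$ of length $h$. Range over the supports, the blocks, the curves $g\in\mathcal G$, and the values $\lambda_0$ with $\sqrt{\lambda_0}$ in an $\eta$-grid of $[0,\sqrt\Lambda]$. For each choice, form (4) with $\lambda_0$ and maximize $\mathcal Q(M)+\alpha\int_J\|Mg\|^2$ over $\|M\|=1$. Add the normalized nonzero vectors $\hat Mg_\ell$, $x_\ell\in J$, to a list for that support and block. Each list also contains one arbitrary unit vector.
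> 4. **Validation.** Choose a support and one listed vector $v_J$ per block to maximize $\sum_J\sum_{x_\ell\in J}|v_J^\dagger y'_\ell|^2$. Output $\hat\Pi=v_Jv_J^\dagger$ on $J$, and any projection on leftover frequencies.

## 4 Theoretical Analysis

### 4.1 Model Assumptions

**Assumption 1.** The function $\lambda$ is fixed, $\sqrt\lambda$ is Lipschitz on $[0,\frac12]$, and $\Omega\subset(0,\frac12)$ is a fixed closed interval.

**Assumption 2.** As $n\to\infty$, we have $s\to\infty$, $s\le p$, $s\log(ep/s)/n\to0$, and $\varepsilon=\tau/s$ for a fixed $\tau>0$.

Assumption 1 allows several bands and requires no lower bound on the eigengap. Under Assumption 2, the number of frequencies over which the subspace stays correlated is comparable to $s$. The dense case $s=p$ is included.

### 4.2 Minimax Risk

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\lim_{n\to\infty}\ \inf_{\hat\Pi}\ \sup_{\Pi\in\mathcal M(s,\varepsilon)}\mathbb E\,\mathcal E(\hat\Pi)=\int_\Omega\lambda(\omega)\,\big[1-q_*(\lambda(\omega),\tau)\big]\,d\omega . \tag{5}$$
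*Moreover, the following hold.*

**(I)** *For every continuous weight $\varpi\ge0$,*
$$\limsup_{n\to\infty}\ \sup_{\hat\Pi}\ \inf_{\Pi\in\mathcal M(s,\varepsilon)}\mathbb E\int_\Omega\varpi\operatorname{tr}(\Pi\hat\Pi)\,d\omega\le\int_\Omega\varpi\,q_*(\lambda(\omega),\tau)\,d\omega .$$

**(II)** *For any prescribed accuracy, Algorithm 1 can be tuned, using only $\tau$, $\Lambda$ and $\Omega$, so that its maximum risk is asymptotically within that accuracy of (5). If $s^2\log p/n\to0$, the same holds for the screened version. The running time is polynomial for the screened version and when $s=p$.*

**(III)** *Let $K\ge0$ be continuous, compactly supported and not identically zero. Let $\omega$ be an interior point of $\Omega$ with $\lambda(\omega)^2<\frac{3\sqrt3}{4}C_\star\tau$. For some paths in $\mathcal M(s,\varepsilon)$, the leading eigenvector of*
$$\sum_\ell K\Big(\frac{\ell-n\omega}{s}\Big)d_\ell d_\ell^\dagger,$$
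*computed on the true support, is asymptotically orthogonal in probability to the range of $\Pi(\omega)$.*

Theorem 1 singles out the frequency set $\{\omega:\lambda(\omega)^2>C_\star s\varepsilon\}$. Outside it, no estimator can guarantee any correlation with the principal subspace. Comparison with the classical condition $\lambda^2>s/N$ shows that, at the threshold, continuity is worth $1/(C_\star\varepsilon)\approx2.38/\varepsilon$ independent observations. By Part (III), smoothing the periodogram at this scale and then taking eigenvectors raises the threshold for $\lambda^2$ by a factor of at least $3\sqrt3/4\approx1.30$.

For $\lambda=1$, equation (3) gives the following rounded values.

| $\tau$ | 0.27 | 0.61 | 1.18 | 1.91 | $\ge 2.39$ |
|---|---|---|---|---|---|
| $q_*$ | 0.76 | 0.56 | 0.32 | 0.11 | 0 |

As $\beta\to1$, we have $1-Q\sim1/(2P)$ and $R\sim\sqrt3P^{3/2}/\pi$. Hence, for fixed $\lambda>0$,
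$$1-q_*(\lambda,\tau)\sim\frac12\Big(\frac{\sqrt3\,(1+\lambda)\,\tau}{\pi\lambda^2}\Big)^{2/3}\qquad(\tau\to0).$$
This has the order of the squared drift error of Bienstock et al. (2022). The constant is Pinsker's for one derivative, although the constraint here is a Lipschitz bound.

## 5 Discussion

The continuity constraint determines both the minimax risk and the frequencies worth retaining. The result is confined to one principal component, Gaussian data and white noise of known level. Algorithm 1 proves that the limit is attainable, but the family $\mathcal G$ is very large and we do not claim that the algorithm is practical. Three problems remain: to find a simple estimator with the same guarantee, to treat subspaces of higher rank, and to decide what polynomial-time methods can achieve when $n$ is too small for screening.

# Appendix: Proofs

Section A.1 proves the main results from the lemmas in Section A.2. Those lemmas use only Section A.1.1 and the known facts stated in Section A.3.

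**Notation.** For a curve $g$ and a function $r\ge0$ on $[0,T]$, put
$$A=\int_0^T r\,gg^\dagger dx,\qquad E=(I+A)^{-1},\qquad q_r=g^\dagger AEg=1-g^\dagger Eg .$$
The function $q_r$ takes values in $[0,1]$, is $2L$-Lipschitz, and increases with $r$. Let $F_\lambda(q)=\lambda^2q/(1+\lambda q)$. The equation $r=F_\lambda(q_r)$ is the analogue for a moving subspace of the fixed-point equation of rank-one estimation (Miolane, 2017).

An *ideal window* consists of vectors $y_\ell=\sqrt\lambda\,z_\ell Vg_\ell+w_\ell$. Here $V\in\mathbb C^{s\times k}$ is an isometry, and the $z_\ell\in\mathbb C$ and $w_\ell\in\mathbb C^s$ are independent standard Gaussians. For $M\in\mathbb C^{s\times k}$ we write
$$a(x)=\|Mg(x)\|^2,\qquad c(x)=g(x)^\dagger V^\dagger Mg(x).$$
Limits are taken with $T$ and $g$ fixed. Riemann sums involving $a$ and $c$ therefore converge uniformly over $\|M\|\le1$.

## A.1 Proof of the Main Results

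### A.1.1 Proof of Proposition 1

For any $r>0$ and $\beta\in(0,1)$, define $\rho$ and $\kappa$ by (2). The substitution $y=\sqrt{r\kappa}\,\xi\in[-\beta,\beta]$ gives
$$\langle\rho\rangle=1,\qquad\Big\langle\frac{\rho}{1+r\rho}\Big\rangle=1-Q,\qquad\langle\xi^2\rho\rangle=\frac{N}{2Pr\kappa}=\frac{r^2}{2R^2}. \tag{6}$$
Let $\mu=\beta^2/r$. For each $\xi$, the value $\rho(\xi)$ is the unique minimizer over $\varrho\ge0$ of the strictly convex function $\varrho^2/(1+r\varrho)-(\mu-\kappa\xi^2)\varrho$. The minimum equals $-\Delta(r,\mu-\kappa\xi^2)$, where
$$\Delta(r,v)=r^{-2}\big(1-\sqrt{1-rv}\,\big)_+^2 .$$
Consequently $\rho$ is the unique minimizer in
$$m_\kappa(r):=\min_{\rho\ge0,\ \langle\rho\rangle=1}\Big\langle\frac{\rho^2}{1+r\rho}+\kappa\xi^2\rho\Big\rangle=\mu-\big\langle\Delta(r,\mu-\kappa\xi^2)\big\rangle . \tag{7}$$
Every pair $(r,\kappa)$ of positive numbers arises in this way, through $P=\pi\sqrt\kappa\,r^{3/2}$. Since $P\ge\beta^3/3$, we have $\mu\le(3\pi\sqrt\kappa)^{2/3}$.

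If $r=\tau R(\beta)$, then $\langle\xi^2\rho\rangle=L^2$. Thus $\rho$ is the unique solution of (1), and
$$\phi(r)=Q/r=m_\kappa(r)-\kappa L^2. \tag{8}$$
As $1+r\rho(0)=(1-\beta^2)^{-1/2}$, uniqueness shows that $R$ is injective. As $\beta\to0$ we have $R\sim\sqrt{5/18}\,\beta^2/\pi$ and $Q\sim2\beta^2/5$. As $\beta\to1$ we have $R\to\infty$. Hence $R$ is an increasing bijection, and $R/Q\to C_\star$ as $\beta\to0$.

Equation (3) is equivalent to
$$1/\phi(r)+\lambda r=\lambda^2,\qquad\text{that is,}\qquad\tau(R/Q+\lambda R)=\lambda^2. \tag{9}$$
Since $\phi$ is nonincreasing, for $\lambda>0$ the left side increases strictly and continuously from $C_\star\tau$ to $\infty$. This gives existence, uniqueness and continuity. ∎

### A.1.2 Proof of Theorem 1, Part (I)

Partition $\Omega$ into finitely many intervals $\mathcal I$. Fix $\delta>0$ and $\tau'<\tau$. For each interval choose a constant $\bar\lambda>\max\{\sup_{\mathcal I}\lambda,\sqrt{C_\star\tau}\}$. By continuity of $q_*$, it suffices to construct priors under which, for every $\mathcal I$ and every estimator,
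$$\limsup_n\ \mathbb E\int_{\mathcal I}\operatorname{tr}(\Pi\hat\Pi)\,d\omega\le|\mathcal I|\,\{q_*(\bar\lambda,\tau')+\delta\}. \tag{10}$$
In this proof, constants $C$ do not depend on $T$.

*Step 1: the prior.* Let $\rho$ and $r_*$ be given by Proposition 1 at the solution of (3) for $(\bar\lambda,\tau')$. Take $\rho_j\propto\rho(2\pi j/T)$ with $\sum_j\rho_j=T$. Let $g$ have the $k\le CT$ nonzero coordinates
$$\sqrt{\rho_j/T}\,e^{2\pi ijx/T}. \tag{11}$$
For large $T$ its speed is below $L$, and $\int gg^\dagger=\operatorname{diag}(\rho_j)\preceq CI$.

For constant $r$, the function $q=q_r$ is constant and tends to $r\langle\rho^2/(1+r\rho)\rangle$ as $T\to\infty$. The expression $1/\langle\rho^2/(1+r\rho)\rangle+\bar\lambda r$ increases strictly in $r$ and equals $\bar\lambda^2$ at $r_*$, by (9). We can therefore fix $r>r_*$ so that, for all large $T$,
$$q\le q_*(\bar\lambda,\tau')+\frac\delta2,\qquad\gamma:=\frac rq-\frac{\bar\lambda^2}{1+\bar\lambda q}\in[C^{-1},C].$$

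Fill each $\mathcal I$ with windows, each followed by a gap of $\lceil\pi s/L\rceil$ frequencies. For each window, independently draw $U\in\mathbb C^{s\times k}$ with independent Gaussian entries of variance $1/s$. Put $V=U(U^\dagger U)^{-1/2}$ and $u=Vg$ on the window. All moments of $\|U-V\|$ tend to zero. Join consecutive windows by great circles, and extend $u$ by constants to the ends of $\Omega$.

Then $\Pi=uu^\dagger$, placed on the first $s$ coordinates, belongs to $\mathcal M(s,\varepsilon)$. We condition on the other coordinates and on any randomization, since these are independent noise. Write $\hat\Pi=\hat u\hat u^\dagger$.

*Step 2: additional information.* Use the representation in Lemma 1. Inside a window, put $\theta_\ell=\lambda(\omega_\ell)/\bar\lambda$, which is bounded away from one. Split the noise as $w_\ell=\sqrt{\theta_\ell}\,w'_\ell+\sqrt{1-\theta_\ell}\,w''_\ell$, with independent standard parts, and set
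$$y_\ell=\sqrt{\bar\lambda}\,z_\ell Ug_\ell+w'_\ell .$$
Let $Y$ collect these vectors over all windows. Let $\mathcal J_1$ collect the differences $d_\ell-\sqrt{\theta_\ell}\,y_\ell$ and all $d_\ell$ outside the windows. The data are a function of $(Y,\mathcal J_1)$.

The vector $\mathcal J_1$ is a signal of expected squared norm at most $Cn/T+o(n)$, plus independent Gaussian noise with variances bounded below. By Fact 4, its mutual information with the collection of all $U$, all $z_\ell$ and $Y$ is at most $Cn/T+o(n)$.

Fix $\upsilon\in[0,1)$. In every window, round $\hat u^\dagger u$ to precision $1/s$ at the $k$ points $x=(i+\upsilon)T/k$, $0\le i<k$. These values form $\mathcal J_2$, whose entropy is $o(n)$. Let $\mathcal F=\sigma(Y,\mathcal J_1,\mathcal J_2)$, $\hat U=\mathbb E[U\mid\mathcal F]$ and $\hat z=\mathbb E[z\mid\mathcal F]$. From now on $a$ and $c$ refer to $M=\hat U$.

At each of the $k$ points, the rounded value times $\hat u$ is an $\mathcal F$-measurable estimate of $Ug$. Its mean squared error is $1-\mathbb E|\hat u^\dagger u|^2+o(1)$, while that of the conditional mean is $1-\mathbb Ea$. Hence
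$$\mathbb E|\hat u^\dagger u|^2\le\mathbb Ea+o(1)\quad\text{at these points.} \tag{12}$$
The function $a$ is a trigonometric polynomial of degree less than $k$. Its average over the $k$ points is therefore $T^{-1}\int a$.

*Step 3: the conditional mean nearly annihilates $\mathcal Q$.* In a window, let
$$D_z=I+\frac{\bar\lambda}s\sum_\ell|z_\ell|^2g_\ell g_\ell^\dagger,\qquad\Gamma_z=\frac{\sqrt{\bar\lambda}}s\sum_\ell\bar z_\ell\,y_\ell g_\ell^\dagger,\qquad t_\ell=1+\bar\lambda\|Ug_\ell\|^2 .$$
Completing the square in the laws of $U$ given $(Y,z)$ and of $z$ given $(Y,U)$ shows that
$$G=\sqrt s\,(UD_z-\Gamma_z)D_z^{-1/2},\qquad G'_\ell=t_\ell^{-1/2}\big\{t_\ell z_\ell-\sqrt{\bar\lambda}\,(Ug_\ell)^\dagger y_\ell\big\}$$
are each standard Gaussian and independent of $Y$, jointly over the windows.

Put $\iota=s^{-1}\{\|\mathbb E[G\mid\mathcal F]\|^2+\|\mathbb E[G'\mid\mathcal F]\|^2\}$. By Fact 4 and Step 2, the sum of $s\,\mathbb E\iota$ over all windows is at most $Cn/T+o(n)$. The number of windows in $\mathcal I$ is of order $n/(Ts)$. So the average of $\mathbb E\iota$ over them is at most $C+o(1)$.

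We have $D_z\to D=I+\bar\lambda\int gg^\dagger$ and $\max_\ell|t_\ell-1-\bar\lambda|\to0$, in all moments. Write $p_\ell=\sqrt{\bar\lambda}\,(\hat Ug_\ell)^\dagger y_\ell$. Taking conditional expectations gives
$$\hat UD=\Gamma_{\hat z}+e,\qquad(1+\bar\lambda)\hat z_\ell=p_\ell+e'_\ell,\qquad\|e\|+s^{-1/2}\|e'\|\le C\sqrt\iota+o_{L^2}(1).$$
Pair the first equation with $\hat U$ and substitute the second. For the form (4) with parameter $\bar\lambda$, this yields
$$\mathcal Q(\hat U)=-\frac1{(1+\bar\lambda)s}\sum_\ell\overline{e'_\ell}\,p_\ell-\operatorname{tr}\hat U^\dagger e. \tag{13}$$

*Step 4: conclusion.* The vectors $y_\ell$ differ from an ideal window by total squared norm $o_P(s)$. By Lemma 2(a), on an event of probability tending to one,
$$\mathcal Q(M)\le\gamma\int(qa-|c|^2)+o(1)\|M\|^2\quad\text{for all }M,$$
with $a,c$ computed from $M$. Since $\int a\le C\|M\|^2$, this also gives $s^{-1}\sum|p_\ell|^2\le C\|\hat U\|^2$. Together with (13), on this event,
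$$\int|c|^2\le q\int a+C\|\hat U\|\,\{\sqrt\iota+o_{L^2}(1)\}+o(1)\|\hat U\|^2 .$$
We have $\mathbb E\|\hat U\|^2\le k\le CT$. The exceptional event contributes $o(1)$ to expectations, because $\mathbb E\|\hat U\|^4$ is bounded for fixed $T$.

Let $\bar a$ be the average of $T^{-1}\mathbb E\int a$ over the windows in $\mathcal I$. The tower property gives $\mathbb Ea=\mathbb E[(Ug)^\dagger\hat Ug]=\mathbb Ec+o(1)$. By the Jensen and Cauchy–Schwarz inequalities,
$$\bar a^2\le q\bar a+CT^{-1/2}+o(1),\qquad\text{so}\qquad\bar a\le q+CT^{-1/4}+o(1).$$
All bounds are uniform in $\upsilon$. Average (12) over the points, the windows and $\upsilon$. The gaps have total length at most $C/T+o(1)$, so (10) follows for large $T$. ∎

### A.1.3 Proof of Theorem 1, Part (II)

Let $u$ be as in Lemma 1 and let $S$ be the true support. We suppress $\tau$ in $q_*$. All estimates are uniform over the class.

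*Step 1: tuning.* Given $\delta$, choose $T$ so large that the error term in Lemma 4 is at most $\delta$ whenever $\lambda\le\Lambda$ and $q_*(\lambda)\ge2\delta$. Take $h\le\delta$, and put
$$\gamma_0=\frac{\delta C_\star\tau}{1+\Lambda},\qquad\alpha=\delta\gamma_0,\qquad\mu_0=\frac{\alpha\delta h}{(1+\Lambda)T}.$$

In a given window, choose $g\in\mathcal G$ and $V$ with $\|u-Vg\|\le\eta$. Choose a grid value $\lambda_0$ with $|\sqrt{\lambda_0}-\sqrt{(1-2\delta)\lambda}|\le\eta+o(1)$ on the window. On $S$, the vectors $y_\ell$ differ from the ideal window for $(\lambda_0,g,V)$ by total squared norm at most $s\{CT\eta^2+o_P(1)\}$.

Put $\lambda'=(1-\delta)\lambda_0$. We claim that, for a sufficiently small $\eta\le\delta$, with probability tending to one the lists for $S$ satisfy
$$\sum_J\ \max_{v\text{ listed for }J}\int_J|v^\dagger u|^2dx\ge T\{q_*(\lambda')-C\delta\}, \tag{14}$$
where $C$ depends only on $L$.

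*Step 2: proof of (14).* We may assume $q_*(\lambda')\ge2\delta$, so that $\lambda'^2>C_\star\tau$. Lemma 4 gives a positive solution $r'=F_{\lambda'}(q')$, where $q'=q_{r'}$ and $\int q'\ge T\{q_*(\lambda')-\delta\}$.

Fix a block with $\int_Jq'\ge\delta h$. Monotone iteration starting from $r'$ gives two further solutions, both at least $r'$:

- $r^0$ solves $r=F_{\lambda_0}(q_r)$ everywhere.
- $r^J$ solves $r=F_{\lambda'}(q_r)$ on $J$ and $r=F_{\lambda_0}(q_r)$ off $J$.

Let $\mathcal Q$ be the form of the ideal window. Lemma 2(b) with $r^0$ gives
$$\max_{\|M\|=1}\Big\{\mathcal Q(M)+\alpha\int_Ja\Big\}\ge\mu_0-o_P(1). \tag{15}$$
Lemma 2(a) with $r^0$ gives $\mathcal Q(M)\le o_P(1)\|M\|^2$. This bounds the first term of (4) by $\{1+\Lambda T+o_P(1)\}\|M\|^2$, a bound that does not involve $g$ or $k$. We can therefore choose $\eta$ so that the observed and ideal forms differ by at most $\mu_0/3+o_P(1)$ on the unit sphere.

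On $J$, put
$$\gamma(x)=\frac{\lambda_0^2}{1+\lambda_0q_{r^J}(x)}-\frac{\lambda'^2}{1+\lambda'q_{r^J}(x)} .$$
The derivative of $\lambda^2/(1+\lambda q)$ in $\lambda$ is at least $\lambda/(1+\Lambda)$, so $\gamma\ge\gamma_0$. Lemma 2(a) with $r^J$ now gives, for $\|M\|=1$,
$$\mathcal Q(M)+\alpha\int_Ja\le\int_J\gamma\,\{|c|^2-(q'-\delta)a\}+o_P(1).$$
At the computed maximizer $\hat M$, the left side is at least $\mu_0/3-o_P(1)$ by (15). Hence, with probability tending to one, some $x_\ell\in J$ has $|c|^2>(q'-\delta)a$. This forces $a(x_\ell)>0$, and the corresponding listed vector satisfies $|v^\dagger Vg_\ell|^2>q'(x_\ell)-\delta$. The Lipschitz bounds yield
$$\int_J|v^\dagger u|^2\ge\int_Jq'-h(\delta+4Lh+2\eta).$$
This inequality is trivial for blocks with $\int_Jq'<\delta h$. Summing over blocks proves (14).

There are finitely many triples $(\lambda_0,g,J)$, and Lemma 2 is uniform in $V$. So (14) fails in only an $o_P(1)$ fraction of the windows.

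*Step 3: validation.* The number of choices in the last step of the algorithm is at most $\binom ps(Cs)^{Cn/s}=e^{o(n)}$. Condition on the signal and on $y,y''$. For each choice, the variables $v_J^\dagger y'_\ell$ are independent Gaussians of variance one. With probability tending to one, their squared means sum to at most $Cn$ for every choice.

Bernstein's inequality and a union bound show that all scores are within $o_P(n)$ of their conditional means. The terms $b_\ell$ of Lemma 1 change these means by $o_P(n)$, uniformly. In each block,
$$\mathbb E\Big\|\sum_\ell\lambda(\omega_\ell)(|z_\ell|^2-1)\Pi(\omega_\ell)\Big\|\le C\sqrt s .$$
Thus, uniformly over the choices, the score equals a common constant plus $n\delta\int\lambda\operatorname{tr}(\Pi\hat\Pi)\,d\omega+o_P(n)$.

By (14) and uniform continuity of $q_*$, the selected estimator satisfies
$$\int\lambda\operatorname{tr}(\Pi\hat\Pi)\,d\omega\ge\int\lambda\,q_*(\lambda)\,d\omega-\epsilon(\delta)-o_P(1),$$
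where $\epsilon(\delta)\to0$ as $\delta\to0$. The loss is bounded, so the risk bound follows. With Part (I) for $\varpi=\lambda$, this proves (5).

*Step 4: screening.* Each statistic $n^{-1}\sum_\ell|y''_{\ell j}|^2$ is a quadratic form in Gaussian variables with bounded covariance operator. These statistics are therefore all within $O_P(\sqrt{\log p/n})=o_P(1/s)$ of their means.

Let $\hat S$ be the selected set. Every coordinate of $S\setminus\hat S$ is outranked by a coordinate with no signal. With Lemma 1, this gives $\int\lambda\|u_{S\setminus\hat S}\|^2d\omega=o_P(1)$.

Relabel $\hat S$ as $S$, fixing their intersection. The noise in $y$ remains standard and independent of the signal. The omitted coordinates add a perturbation of total squared norm $o_P(n)$, which is negligible in all but an $o_P(1)$ fraction of windows. They change the weighted overlap by $o_P(1)$. Steps 1–3 therefore apply.

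For one support, the algorithm solves $O(n/s)$ eigenvalue problems of dimension $O(s)$, and validation separates over blocks. This takes polynomial time. ∎

### A.1.4 Proof of Theorem 1, Part (III)

Write $\lambda=\lambda(\omega)$ and choose $\tau'<\tau$ with $\lambda^2<\frac{3\sqrt3}4C_\star\tau'$. Take the Epanechnikov profile $\rho\propto(1-2\xi^2/(5\tau'^2))_+$ with $\langle\rho\rangle=1$. It has $\langle\xi^2\rho\rangle=\tau'^2/2$ and $\langle\rho^2\rangle=1/(C_\star\tau')$.

Let $u=Vg$ throughout $\Omega$, with $g$ the periodic curve (11) and with $x=0$ at $\omega$. Let $J$ be a fixed interval containing the support of $K$. By duality,
$$\sup_{\|v\|=1}\Big(\int_J|v^\dagger u|^4\Big)^{1/2}=\sup_\psi\frac1T\sum_j\rho_j|\hat\psi(2\pi j/T)|^2,$$
where $\psi$ ranges over the unit ball of $L^{4/3}(J)$. The functions $\hat\psi$ are uniformly bounded and uniformly Lipschitz. So the sum converges uniformly to $\langle\rho|\hat\psi|^2\rangle$ as $T\to\infty$. By Cauchy–Schwarz and Fact 3, we can fix $T$ and $\delta>0$ such that
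$$\lambda\Big(\int_J|v^\dagger u|^4\Big)^{1/2}\le(1-\delta)\|V^\dagger v\|^2\quad\text{for all }v. \tag{16}$$

Let $K_\ell=K((\ell-n\omega)/s)$. By Lemma 1, the smoothed periodogram divided by $s$ is within $o_P(1)$ in operator norm of $B=s^{-1}\sum K_\ell y_\ell y_\ell^\dagger$. Here the $y_\ell$ are independent with covariances $I+\lambda u_\ell u_\ell^\dagger$.

Let $z$ minimize $\vartheta(z)=1/z+s^{-1}\sum K_\ell/(1-zK_\ell)$ over $0<z<1/\max K_\ell$, and let $\vartheta_0$ be the minimum. Both are bounded away from $0$ and $\infty$. The first-order condition is
$$s^{-1}\sum_\ell\{zK_\ell/(1-zK_\ell)\}^2=1 .$$

Use the matrix $W$ of Section A.3 with columns $\sqrt{K_\ell}\,y_\ell$. Apply (22) with $Z_1=z(I-VV^\dagger)+\sqrt s\,VV^\dagger$ and $Z_{\ell\ell}=1/(1-zK_\ell)$, and maximize over $\zeta$. Cauchy–Schwarz and (16) give, uniformly over unit vectors $v$,
$$v^\dagger Bv\le\vartheta_0-(\delta/z)\|V^\dagger v\|^2+o_P(1). \tag{17}$$

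Now let $A_0=(-\vartheta_0I)\oplus(-I)$. Suppose that $A_0+Z^{-1}+\mathcal S(Z)\prec0$ for some $Z\succ0$, and put $z'=s^{-1}\operatorname{tr}Z_1$. The diagonal of the second block gives $1/Z_{\ell\ell}<1-z'K_\ell$. The normalized trace of the first block gives $1/z'+s^{-1}\sum Z_{\ell\ell}K_\ell<\vartheta_0$. Hence $\vartheta(z')<\vartheta_0$, which is impossible.

Fact 1 therefore gives $\lambda_{\max}(A_0+W)\ge-o_P(1)$, and so $\lambda_{\max}(B)\ge\vartheta_0-o_P(1)$. By (17), every unit vector within $o_P(1)$ of maximizing $v^\dagger Bv$ has $V^\dagger v\to0$ in probability. ∎

## A.2 Preliminary Theorems and Lemmas

**Lemma 1.** *Every $\Pi\in\mathcal M(s,\varepsilon)$ equals $uu^\dagger$ for a unit vector function $u$ with Lipschitz constant $Ln/s$. For any such $u$, the series can be realized so that*
$$d_\ell=\sqrt{\lambda(\omega_\ell)}\,z_\ell\,u(\omega_\ell)+b_\ell+w_\ell,\qquad\mathbb E\|b_\ell\|^2\le C/s .$$
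*Here $z$ and $w$ are the discrete Fourier transforms of scalar and $p$-variate Gaussian white noises, and $w$ is independent of $(z,b)$. In particular, the $z_\ell$ and $w_\ell$ with $0<\ell<n/2$ are independent standard complex Gaussians.*

*Proof.* Solve the parallel transport equation $u'=(\Pi'\Pi-\Pi\Pi')u$, starting from a unit vector in the range of $\Pi$. Then $\Pi=uu^\dagger$ and $u^\dagger u'=0$, so $\|\Pi'\|=\sqrt2\|u'\|$.

Extend $\Psi=\sqrt\lambda\,u$ by zero and by conjugate symmetry. Realize $X$ as a scalar white noise filtered by $\Psi$, plus an independent white noise. Then $\mathbb E\|b_\ell\|^2$ is the integral of $\|\Psi(\omega_\ell+t)-\Psi(\omega_\ell)\|^2$ against the Fejér kernel. It is at most
$$C\int\frac{\min\{1,(nt/s)^2\}}{nt^2}\,dt\le\frac Cs.\qquad∎$$

The next lemma uses Lehner's formula to analyze a matrix of message-passing type. This strategy comes from Bandeira et al. (2024, Theorem 2.12), who applied it to a block-structured Wigner model.

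**Lemma 2.** *Consider an ideal window with $\lambda>0$. Let $r$ be piecewise continuous and bounded away from zero, and put $q=q_r$. The following hold uniformly in $V$.*

*(a) Simultaneously for all $M$,*
$$\mathcal Q(M)\le\int_0^T\Big(\frac rq-\frac{\lambda^2}{1+\lambda q}\Big)(qa-|c|^2)\,dx+o_P(1)\|M\|^2 .$$

*(b) If $r=F_\lambda(q)$, then for every $\alpha>0$ and every nondegenerate interval $J$,*
$$\max_{\|M\|=1}\Big\{\mathcal Q(M)+\alpha\int_Ja\Big\}\ge\frac{\alpha\int_Jq}{(1+\lambda)T}-o_P(1).$$

*Proof.* Use the matrix $W$ of Section A.3 with columns $\sqrt\lambda\,y_\ell g_\ell^\dagger\in\mathbb C^{s\times k}$. The covariance $\Sigma_\ell$ has quadratic form $\lambda\{a(x_\ell)+\lambda|c(x_\ell)|^2\}$. Subtracting $(1+\lambda)\|\zeta\|^2$ from the form of $W$ and maximizing over $\zeta$ gives the first term of (4).

(a) Take $Z$ block diagonal, with
$$Z_1M=(I-VV^\dagger)ME+\sqrt s\,VV^\dagger M,\qquad Z_{\ell\ell}=\frac1{1+\lambda q(x_\ell)} .$$
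Then $s^{-1}\operatorname{tr}Z_1\Sigma_\ell=\lambda\{1-q(x_\ell)\}+o(1)$. So the second block of $Z^{-1}+\mathcal S(Z)$ is $(1+\lambda)I+o(1)$.

Put $\Xi=V^\dagger M$. Up to $o(1)\|M\|^2$, the quadratic form of $Z_1^{-1}$ is $\|M\|^2+\int ra-\operatorname{tr}\Xi(I+A)\Xi^\dagger$. Inequality (22) now gives
$$\mathcal Q(M)\le\int\Big(r-\frac{\lambda^2q}{1+\lambda q}\Big)a+\int\frac{\lambda^2|c|^2}{1+\lambda q}-\operatorname{tr}\Xi(I+A)\Xi^\dagger+o_P(1)\|M\|^2 .$$
It remains to prove
$$\operatorname{tr}\Xi(I+A)\Xi^\dagger\ge\int r|c|^2/q. \tag{18}$$

Let $\psi=c/q$ and $B=\int r\psi\,gg^\dagger$. Then $\operatorname{tr}B^\dagger\Xi=\int r|c|^2/q=\int rq|\psi|^2$. By Cauchy–Schwarz, (18) follows once we show $\operatorname{tr}BEB^\dagger\le\int rq|\psi|^2$.

Diagonalize $A$ on the span of the curve, with eigenvalues $a_i>0$. Let $g^{(i)}$ be the coordinates of $g$ in this basis. The functions $e_i=\sqrt{r/a_i}\,g^{(i)}$ are orthonormal. With $m_{ij}=\int\psi e_i\bar e_j$,
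$$\operatorname{tr}BEB^\dagger=\sum_{i,j}|m_{ij}|^2\frac{a_ia_j}{1+a_j}.$$
Let $H(t)=t-\log(1+t)$ and $\tilde H(t)=\log(1+t)-t/(1+t)$, which are both nonnegative. Convexity of $H$ gives $a_ia_j/(1+a_j)\le H(a_i)+\tilde H(a_j)$. Applying Bessel's inequality to the rows and columns of $(m_{ij})$,
$$\operatorname{tr}BEB^\dagger\le\sum_i\frac{a_i^2}{1+a_i}\int|\psi e_i|^2=\int rq|\psi|^2 .$$

(b) Let $A_0$ have quadratic form $-\|M\|^2-\lambda\int a+\alpha\int_Ja-(1+\lambda)\|\zeta\|^2$. Write $\mathsf R[B]$ for the operator $M\mapsto MB$. Put $r_\ell=r(x_\ell)$ and $A_s=s^{-1}\sum r_\ell g_\ell g_\ell^\dagger$, so that $A_s\to A$. Regard $M_0=VAE$ as a vector in $\mathbb C^{s\times k}$, and define the positive semidefinite operator
$$\varrho=\varrho_1\oplus\operatorname{diag}\Big(\frac{r_\ell}{\lambda s}\Big),\qquad\varrho_1=\operatorname{vec}(M_0)\operatorname{vec}(M_0)^\dagger+\frac1s\mathsf R[EA_sE].$$
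Since $A^2E^2+AE^2=AE$, we have, up to $o(1)$,
$$\operatorname{tr}\varrho_1=\operatorname{tr}AE=\int r(1-q),\qquad\operatorname{tr}\varrho_1\mathsf R[gg^\dagger]=q,\qquad\operatorname{tr}\varrho_1\Sigma_\ell\ge\lambda q(x_\ell)\{1+\lambda q(x_\ell)\}.$$

For every $Z\succ0$, the diagonal blocks of $Z^{-1}$ dominate the inverses of the diagonal blocks of $Z$. Also $\Sigma_\ell\succeq\lambda\mathsf R[g_\ell g_\ell^\dagger]$. Hence
$$\operatorname{tr}\varrho\{Z^{-1}+\mathcal S(Z)\}\ge\frac1s\operatorname{tr}\big(\mathsf R[EA_sE]Z_1^{-1}+\mathsf R[A_s]Z_1\big)+\frac1s\sum_\ell\Big(\frac{r_\ell}{\lambda Z_{\ell\ell}}+Z_{\ell\ell}\operatorname{tr}\varrho_1\Sigma_\ell\Big).$$
The first term equals $s^{-1}\{\|Z_1^{-1/2}\mathsf R[E]\mathsf R[A_s]^{1/2}\|^2+\|Z_1^{1/2}\mathsf R[A_s]^{1/2}\|^2\}$, which is at least $2\operatorname{tr}EA_s$. The second is at least $2\int\sqrt{rq(1+\lambda q)}-o(1)=2\lambda\int q-o(1)$. The error terms do not depend on $Z$.

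Adding $\operatorname{tr}\varrho A_0$ gives
$$\operatorname{tr}\varrho\{A_0+Z^{-1}+\mathcal S(Z)\}\ge\int\Big\{r(1-q)+\lambda q-\frac{1+\lambda}\lambda r\Big\}+\alpha\int_Jq-o(1).$$
The first integrand vanishes because $r=F_\lambda(q)$. Since $r\le\lambda$, we have $\operatorname{tr}\varrho\le(1+\lambda)T+o(1)$.

Fact 1 now gives the asserted lower bound for $\lambda_{\max}(A_0+W)$. An eigenvector with positive eigenvalue has $M\ne0$. Maximizing over $\zeta$ and normalizing $M$ completes the proof. ∎

**Lemma 3.** *For fixed $\kappa>0$, the function $m_\kappa$ in (7) is decreasing and convex.*

*Proof.* By (6), $m_\kappa$ is smooth. The envelope theorem and (6) give
$$-m_\kappa'(r)=\Big\langle\frac{\rho^3}{(1+r\rho)^2}\Big\rangle=\frac{\Upsilon}{6Pr^2}>0,\qquad\Upsilon=(15-9\beta^2)P-5\beta^3 .$$
Since $r\propto P^{2/3}$, we must show that $\Upsilon/P^{7/3}$ is nonincreasing in $\beta$. As $\Upsilon'/P'=18N/\beta$, this amounts to $54NP/\beta\le7\Upsilon$. We compare power series, using
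$$P=\sum_{i\ge0}\frac{\beta^{2i+3}}{2i+3},\qquad N=\sum_{j\ge1}\frac{2\beta^{2j+3}}{(2j+1)(2j+3)},\qquad\Upsilon=\sum_{k\ge1}\frac{12k\,\beta^{2k+5}}{(2k+3)(2k+5)} .$$
The coefficient of $\beta^{2k+5}$ in $54NP/\beta$ is
$$\frac{108}{2k+6}\sum_{j=1}^k\frac1{2j+1}\Big(\frac1{2j+3}+\frac1{2k-2j+3}\Big)\le\frac{108}{2k+6}\Big(\frac k{3(2k+3)}+\frac k{3(2k+1)}\Big).$$
The corresponding coefficient of $7\Upsilon$ is $84k/\{(2k+3)(2k+5)\}$. The required comparison reduces to $(k-1)(2k+9)\ge0$. ∎

The final lemma shows that no curve is asymptotically harder than (11). Its proof writes the function $\Delta$ as a superposition of Riesz means, a device due to Aizenman and Lieb (1978).

**Lemma 4.** *Let $\lambda$ range over a compact subset of $(\sqrt{C_\star\tau},\infty)$. There is a constant $C$ such that, for all large $T$ and every curve in any dimension, the equation $r=F_\lambda(q_r)$ has a positive continuous solution with*
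$$\frac1T\int_0^Tq_r\,dx\ge q_*(\lambda,\tau)-\frac CT .$$

*Proof. Step 1.* We first show that, for every $\kappa>0$ and every positive continuous $r$,
$$\int_0^T\frac{q_r}r\,dx\ge\int_0^Tm_\kappa(r(x))\,dx-\kappa L^2T-2\kappa-2(3\pi\sqrt\kappa)^{2/3}. \tag{19}$$

Let $\nu$ be the measure on $(0,1]$ with density $\frac38\sigma^{-5/2}$ and an atom of mass $\frac14$ at $1$. For $z>0$,
$$\int2(\sigma-z)_+\,d\nu=(z^{-1/2}-1)_+,\qquad\int(\sigma-z)_+^2\,d\nu=(1-\sqrt z)_+^2. \tag{20}$$
For $t>0$ put $b_\sigma(t)=2t^{-1}\{\sigma-(1+t)^{-2}\}_+$. From (20),
$$\int b_\sigma(t)\,d\nu=1,\qquad\int\Big\{(1-\sigma)b_\sigma(t)+\frac t4b_\sigma(t)^2\Big\}d\nu=\frac t{1+t}.$$

Work on the span of the curve, where $A\succ0$, and let $G_\sigma(x,y)=g(x)^\dagger b_\sigma(A)g(y)$. The second identity gives
$$\frac{q_r(x)}{r(x)}=\int\Big\{\frac{1-\sigma}{r(x)}G_\sigma(x,x)+\frac14\int_0^T\frac{r(y)}{r(x)}|G_\sigma(x,y)|^2dy\Big\}d\nu .$$
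Integrate in $x$ and use $r(x)/r(y)+r(y)/r(x)\ge2$. We obtain $\int q_r/r\ge\int\mathcal K_\sigma\,d\nu$, where
$$\mathcal K_\sigma=\int\frac{1-\sigma}{r(x)}G_\sigma(x,x)\,dx+\frac14\iint|G_\sigma|^2 .$$

Let $\mu(x)$ be the multiplier in (7) for the pair $(r(x),\kappa)$. On $[0,T]$ put
$$\chi(x)=\min(1,x,T-x),\qquad\Phi_\sigma(x)=\mu(x)-\frac{1-\sigma}{r(x)},$$
and extend both by zero. Let $\Gamma_\sigma$ be the positive finite-rank operator on $L^2(\mathbb R)$ with kernel $\chi(x)G_\sigma(x,y)\chi(y)$. Let $H_\sigma=-\kappa\,d^2/dx^2-\Phi_\sigma$, with negative part $(H_\sigma)_-$. Completing the square and applying Fact 2,
$$\operatorname{tr}H_\sigma\Gamma_\sigma+\tfrac14\operatorname{tr}\Gamma_\sigma^2\ge-\operatorname{tr}(H_\sigma)_-^2\ge-\int\big\langle(\Phi_\sigma-\kappa\xi^2)_+^2\big\rangle dx .$$
Both integrands in $\mathcal K_\sigma$ are nonnegative, so inserting $\chi$ can only reduce it. Therefore
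$$\mathcal K_\sigma\ge\int\mu\chi^2G_\sigma(x,x)\,dx-\kappa\int(\chi g)'^\dagger b_\sigma(A)(\chi g)'\,dx-\int\big\langle(\Phi_\sigma-\kappa\xi^2)_+^2\big\rangle dx .$$

Integrate against $\nu$. By (20), the right side becomes
$$\int\mu\chi^2-\kappa\int\|(\chi g)'\|^2-\int\big\langle\Delta(r,\mu-\kappa\xi^2)\big\rangle .$$
Since $\|g\|=1$, we have $\int\|(\chi g)'\|^2\le2+L^2T$. Equation (7) and the bound on $\mu$ give (19).

*Step 2.* Let $(r_*,\kappa)$ correspond to the solution of (3). Then $\kappa$ is bounded on the compact set of values of $\lambda$. By (3) and (8),
$$r_*=F_\lambda(q_*),\qquad m_\kappa(r_*)-\kappa L^2=\frac{1+\lambda q_*}{\lambda^2}.$$
For $\epsilon>0$, monotone iteration from the constant $\lambda+\epsilon$ gives a continuous solution of $r=F_\lambda(q_r)+\epsilon$. It satisfies $q_r/r\le(1+\lambda q_r)/\lambda^2$.

Let $\bar q$ be the mean of $q_r$. Concavity of $F_\lambda$, Lemma 3 and (19) give
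$$\frac{1+\lambda\bar q}{\lambda^2}\ge m_\kappa\big(F_\lambda(\bar q)+\epsilon\big)-\kappa L^2-\frac CT .$$
If $\bar q\le q_*$, the first term on the right is at least $m_\kappa(r_*+\epsilon)$. In all cases, then, $\bar q\ge q_*-C/T-o(1)$ as $\epsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution for $\epsilon=0$ with the stated bound.

For large $T$ this solution is not identically zero. If $q_r(x)=0$, then $g(x)^\dagger Ag(x)=0$. Since $g(x)^\dagger g(y)\ne0$ for $y$ near $x$, both $r$ and $q_r$ vanish near $x$. The zero set is thus open and closed in $[0,T]$, so it is empty. ∎

## A.3 Background Definitions and Lemmas

**Fact 1** (Bandeira et al., 2024, Corollary 2.3 and equation (1.6); Lehner, 1999). Let $W$ be a centered Hermitian Gaussian matrix of dimension $m\ge2$. Put $\mathcal S(Z)=\mathbb E[WZW]$, $\sigma^2=\|\mathcal S(I)\|_{\rm op}$ and $v^2=\sup_{\|B\|=1}\mathbb E|\operatorname{tr}BW|^2$. For every deterministic Hermitian $A_0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
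$$\Big|\lambda_{\max}(A_0+W)-\inf_{Z\succ0}\lambda_{\max}\{A_0+Z^{-1}+\mathcal S(Z)\}\Big|\le C\sqrt{v\sigma}\,(\log m)^{3/4}+Cvt,$$
where $C$ is universal.

We use this as follows. Let the *columns* $h_\ell$ be independent centered circular Gaussian vectors with covariances $\Sigma_\ell$. Let $W$ have quadratic form $2s^{-1/2}\operatorname{Re}\sum_\ell\bar\zeta_\ell\,h_\ell^\dagger x$ in the pair $(x,\zeta)$. Write $Z_1$ for the first diagonal block of $Z$, and $Z_{\ell\ell}$ for the diagonal entries of the second. Then
$$\mathcal S(Z)=\Big(\frac1s\sum_\ell Z_{\ell\ell}\Sigma_\ell\Big)\oplus\operatorname{diag}\Big(\frac1s\operatorname{tr}Z_1\Sigma_\ell\Big). \tag{21}$$
In both applications $m=O(s)$, $\sigma=O(1)$ and $v=O(s^{-1/2})$, so the error in Fact 1 is $o_P(1)$. Taking $A_0=-Z^{-1}-\mathcal S(Z)$ shows that, for every deterministic $Z\succ0$,
$$W\preceq Z^{-1}+\mathcal S(Z)+o_P(1)\,I. \tag{22}$$
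When we specify only $Z_1$ and the $Z_{\ell\ell}$, the other entries of $Z$ are zero.

**Fact 2** (Lieb and Thirring, 1976; Aizenman and Lieb, 1978). For $\kappa>0$ and real, bounded, compactly supported $\Phi$, the sum of the squared negative eigenvalues of $-\kappa\,d^2/dx^2-\Phi$ on $L^2(\mathbb R)$ is at most $\int\langle(\Phi(x)-\kappa\xi^2)_+^2\rangle\,dx$.

**Fact 3** (Beckner, 1975). If $\hat\psi(\xi)=\int\psi(x)e^{i\xi x}dx$, then $\langle|\hat\psi|^4\rangle\le\frac4{3\sqrt3}\|\psi\|_{4/3}^4$.

**Fact 4.** Let $\mathrm I$ denote mutual information. If $w$ is standard Gaussian and independent of $b$, then $\mathrm I(b;b+w)\le\mathbb E\|b\|^2$. If $G$ is standard complex Gaussian, then $\mathbb E\|\mathbb E[G\mid\mathcal F]\|^2\le\mathrm I(G;\mathcal F)$ for every $\sigma$-field $\mathcal F$. The first bound follows by comparing the conditional law of $b+w$ with the law of $w$. The second is the Donsker–Varadhan inequality with a linear test function.

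## References

Aizenman, M. and Lieb, E. H. (1978). On semi-classical bounds for eigenvalues of Schrödinger operators. *Physics Letters A* 66, 427–429.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 1643–1697.

Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics* 102, 159–182.

Bienstock, D., Jeong, M., Shukla, A. and Yun, S.-Y. (2022). Robust streaming PCA. *Advances in Neural Information Processing Systems* 35. arXiv:1902.03223.

Brillinger, D. R. (2001). *Time Series: Data Analysis and Theory*. SIAM.

Hu, X. and Yao, F. (2021). Dynamic principal component analysis in high dimensions. arXiv:2104.03087.

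Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics* 121, 453–486.

Lieb, E. H. and Thirring, W. E. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 269–303. Princeton University Press.

Lu, J., Chen, Y., Zhu, X., Han, F. and Liu, H. (2016). Sparse principal component analysis in frequency domain for time series. Manuscript.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Namdari, J., Manatunga, A., Ferrarelli, F. and Krafty, R. T. (2024). Localized sparse principal component analysis of multivariate time series in the frequency domain. arXiv:2408.08177.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17, 1617–1642.

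Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* 16, 120–133.

Silverman, B. W. (1996). Smoothed functional principal components analysis by choice of norm. *Annals of Statistics* 24, 1–24.

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
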